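# The Exact Error Margin of Memoryless Relative Consensus Laws on Lie Groups for Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an actuation error a consensus law can tolerate when the interaction graph is directed, switching and only uniformly quasi-strongly connected. The agents move on a matrix Lie group of dimension $d$, and each velocity may differ from the commanded one by a fraction $\eta$ of its norm. We consider continuous, time-invariant, memoryless laws that use relative poses and keep an agent without neighbors at rest. We ask for a region of attraction that does not depend on the switching. The critical error is $1/d$. For $\eta<1/d$, an explicit piecewise linear law gives exponential consensus for any number of agents, locally on the group and globally on $\mathbb R^d$. For $\eta>1/d$, every law in the class fails once the number of agents exceeds a bound depending only on $d$ and $\eta$. On $SO(3)$ the threshold corresponds to a pointing error of about $19.47^\circ$. The construction also gives torque and force laws on $SE(3)$ for switching topologies that tolerate relative errors below $1/3$ in inertia and mass. With relative measurements, these laws are local in the rotations and angular velocities. With absolute measurements and a continuously tracked quaternion, they are global.

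## 1 Introduction

This work concerns consensus for switching topologies when the agents do not move exactly as commanded. We first find the largest error that can be tolerated on the kinematic level. We then use the optimal kinematic law to design torques and forces for rigid bodies.

Convergence proofs for directed switching graphs usually rest on a convexity condition: every agent moves into the convex hull of itself and its neighbors [2,3]. Thunberg, Goncalves and Hu [1] showed that a broad class of relative attitude laws satisfies this condition in Rodrigues parameters. They obtained one ball of initial rotations from which consensus is reached for all uniformly quasi-strongly connected graphs.

Their paper also indicates how much depends on the exact direction of motion. In their absolute attitude law, a Jacobian turns the velocity away from the convex hull, and the convergence result assumes uniform strong connectivity. In their absolute translation law, the body frame turns the velocity, and the system can be unstable. Their torque laws use the exact inertia and are restricted to fixed graphs.

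We therefore ask how far the true velocity may deviate from the commanded one if the control law can be chosen freely. The convexity condition leaves no room, since an agent with one neighbor must head exactly toward it. It is not evident that any law has a positive margin that is uniform over networks and switching signals.

The closest earlier work is by Meng, Shi and Johansson [4], who replace the convex hull by a box aligned with shared axes. This admits some state-dependent rotations of the velocity. It gives no uniform margin, because the box degenerates when the only neighbor lies along an axis. The input-to-state estimates in [5] cover small errors, with constants that depend on the network and the switching. The effect of misaligned frames on given control laws is analyzed in [6,7,8]. Proportional errors are studied in [9] for robots that all see each other. On the dynamic level, switching and parameter uncertainty have been treated with dynamic adaptive controllers [10], and recent global hybrid laws on $SE(3)$ assume an undirected tree [11]. See [12] for a survey. To our knowledge, the optimal margin has not been determined before.

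Our results concern continuous memoryless laws based on relative poses, on a group of dimension $d$.

* A law built on a regular simplex tolerates every relative error below $1/d$. Its region of attraction is independent of the number of agents, the weights and the switching (Theorem 1).
* No law tolerates an error above $1/d$ in a sufficiently large network. This holds even if every agent has its own law, knows the size of the network and recognizes its neighbors (Theorem 4).
* For $d\ge2$, laws under which two nearby agents move in opposite directions tolerate no fixed positive error in large networks (Theorem 5). The relative laws of [1] are of this kind.

In addition, the simplex law extends to rigid bodies on $SE(3)$ with switching topologies and relative errors below $1/3$ in the accelerations (Theorem 8). The relative version is local in the rotations and angular velocities. It needs no adaptation, communication or velocities of neighbors.

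Section 2 fixes notation and Section 3 states the problem. Section 4 introduces the simplex law, and Section 5 proves its convergence. Section 6 proves that its margin cannot be improved. Section 7 treats the dynamic level.

## 2 Preliminaries

### 2.1 Transformations and kinematics

Let $\mathbb G$ be a matrix Lie group of dimension $d\ge1$. The main examples are $\mathbb R^d$, $SO(3)$ and $SE(3)$. We identify $\mathbb R^d$ with the Lie algebra by a fixed linear isomorphism $x\mapsto\widehat x$. The Euclidean norm is $|\cdot|$, and $a_+=\max(a,0)$.

Agent $i\in\{1,\dots,n\}$ has pose $G_i\in\mathbb G$ and body velocity $\xi_i\in\mathbb R^d$, so that
$$\dot G_i=G_i\widehat\xi_i .$$
The relative poses are $G_{ij}=G_i^{-1}G_j$. Near the identity we write $G_i=\exp\widehat x_i$ and $G_{ij}=\exp\widehat x_{ij}$. If $|x_i|,|x_j|\le\rho$ and $\rho$ is small, then
$$\dot x_i=(I+O(\rho))\xi_i,\qquad x_{ij}=x_j-x_i+O(\rho\,|x_j-x_i|). \tag{1}$$
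The second relation holds because $x_{ij}$ is smooth, vanishes when $x_i=x_j$, and has linear part $x_j-x_i$ at the origin.

### 2.2 Dynamics

On $SE(3)$ a pose consists of a rotation $R_i$ and a translation $T_i$. We put $R_{ij}=R_i^TR_j$ and $T_{ij}=R_i^T(T_j-T_i)$. When rotations and translations are treated separately, $x_i$ and $x_{ij}$ denote the axis-angle vectors of $R_i$ and $R_{ij}$. A rigid body with inertia $J_i$ and mass $m_i$ obeys
$$\dot R_i=R_i\widehat\omega_i,\quad J_i\dot\omega_i=-\widehat\omega_iJ_i\omega_i+\boldsymbol\tau_i,\quad \dot T_i=R_iv_i,\quad \dot v_i=\boldsymbol f_i/m_i-\widehat\omega_iv_i. \tag{2}$$

### 2.3 Connectivity

At time $t$, agent $i$ has a neighbor set $\mathcal N_i(t)$ that does not contain $i$. The graph has the edge $(i,j)$ when $j\in\mathcal N_i(t)$. A graph is *quasi-strongly connected* if it has a *center*, that is, a node to which there is a directed path from every other node.

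**Definition 1.** A switching signal is *admissible* if there are $\tau_D,T>0$ with the following properties. Each $\mathcal N_i(\cdot)$ is piecewise constant and right-continuous, with at least time $\tau_D$ between its switches. For every $t$, the union of the graphs over $[t,t+T)$ is quasi-strongly connected.

These are the uniformly quasi-strongly connected signals of [1]. The constants $\tau_D$ and $T$ may depend on the signal.

## 3 Consensus with actuation errors

**Definition 2.** A *relative law* for $n$ agents assigns to every agent $i$ and every possible neighbor set $\mathcal N$ a continuous function $F_i^{\mathcal N}$, with $F_i^{\emptyset}=0$. The commanded velocity is
$$u_i=F_i^{\mathcal N_i(t)}\big((G_{ij})_{j\in\mathcal N_i(t)}\big)\in\mathbb R^d .$$

The functions need not be additive over the neighbors, and they may depend on $n$. A law that is specified only near the identity is extended continuously in any way. We abbreviate $F_i^{\{j\}}$ to $F_{ij}$, and say that $i$ *follows* $j$ when $\mathcal N_i=\{j\}$.

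An *$\eta$-solution* is a locally absolutely continuous motion such that
$$|\xi_i(t)-u_i(t)|\le\eta\,|u_i(t)| \tag{3}$$
for all $i$ and almost all $t$. The errors may depend on time, on the state and on the agent.

**Definition 3.** A relative law *tolerates* $\eta$ if there is an open neighborhood $\mathcal B$ of $I$ with the following property. For every admissible signal, every maximal $\eta$-solution starting in $\mathcal B^n$ is defined for all $t\ge0$ and satisfies $G_{ij}(t)\to I$ for all $i,j$.

As shown in [1], a formation problem with desired poses $G_i^*$ becomes a consensus problem in the variables $G_iG_i^{*-1}$. Our kinematic results therefore apply to formations, with (3) imposed on the transformed velocities. On $SO(3)$ the transformation leaves (3) unchanged.

## 4 Kinematic control laws

Let $\nu_0,\dots,\nu_d$ be the unit vertices of a regular simplex centered at the origin. Then
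$$\nu_k^T\nu_l=-\tfrac1d\quad(k\ne l),\qquad \sum_k\nu_k=0,\qquad \sum_k\nu_k\nu_k^T=\tfrac{d+1}{d}I .$$
For $d=3$ one can take the four vectors $(\pm1,\pm1,\pm1)/\sqrt3$ with an even number of minus signs. For $e\in\mathbb R^d$ write $e^k=\nu_k^Te$, and define
$$\varphi(e)=\sum_{k=0}^d(e^k)_+\,\nu_k,\qquad s(e)=\sum_{k=0}^d(e^k)_+=\frac12\sum_{k=0}^d|e^k| .$$
The function $\varphi$ is piecewise linear and Lipschitz, and $s$ is a norm. Given weights $a_{ij}>0$, the *simplex law* is
$$u_i=\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(x_{ij}). \tag{4}$$
Every agent evaluates $\varphi$ in its own body frame.

On $SE(3)$ we also use separate laws for the rotations and translations, each with $d=3$:
$$u_i^\omega=\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(x_{ij}),\qquad u_i^v=\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(T_{ij}). \tag{5}$$

The identities for the $\nu_k$ give
$$|\varphi(e)|\le s(e),\qquad |e^k|\le s(e),\qquad |e|\le2s(e), \tag{6}$$
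and
$$\nu_k^T\varphi(e)=\big(1+\tfrac1d\big)(e^k)_+-\tfrac1d\,s(e).$$
For $0\le\eta<1/d$ it follows that
$$\nu_k^T\varphi(e)+\eta\,s(e)\le 2(e^k)_+-\big(\tfrac1d-\eta\big)(-e^k)_+ . \tag{7}$$
Thus an agent on a face of an enclosing simplex with normals $\nu_k$ is steered strictly inward, even when its neighbor is at another point of the same face. This inward component absorbs the error.

## 5 Results for the simplex law

**Theorem 1.** *Suppose $0\le\eta<1/d$. The law (4) tolerates $\eta$ for every $n$ and all positive weights, with a neighborhood $\mathcal B$ that is independent of $n$ and of the weights. For each admissible signal, the poses converge exponentially to a common constant pose. If $\mathbb G=\mathbb R^d$, one can take $\mathcal B=\mathbb R^d$.*

**Proposition 2.** *Suppose $0\le\eta<1/3$, the law (5) is used on $SE(3)$, and*
$$|\omega_i-u_i^\omega|\le\eta|u_i^\omega|,\qquad |v_i-u_i^v|\le\eta|u_i^v| .$$
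*There is $q>0$, depending only on $\eta$, such that the following holds for every admissible signal. If all initial rotation angles are at most $q$, then the poses converge exponentially to a common constant pose, whatever the initial translations.*

The exponential rates depend on $n$, $\eta$, the weights, $\tau_D$ and $T$.

Both results follow from the next lemma. Its scalar estimates are of a standard type; see [3,4] and, for consensus inequalities, [13]. What is particular to the simplex is that $d+1$ one-sided inequalities suffice under quasi-strong connectivity, because the coordinates sum to zero.

**Lemma 3.** *Let $0<\alpha\le\beta$. Suppose the locally absolutely continuous functions $x_1,\dots,x_n$, with values in $\mathbb R^d$, satisfy*
$$\dot x_i^k\le\sum_{j\in\mathcal N_i(t)}\Big(\beta\,(x_j^k-x_i^k)_+-\alpha\,(x_i^k-x_j^k)_+\Big) \tag{8}$$
*almost everywhere, for all $i,k$. Then every $M_k=\max_ix_i^k$ is nonincreasing. If the functions are defined on $[0,\infty)$ and the signal is admissible, they converge exponentially to a common point.*

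*Proof:* For almost every $t$ we have $\dot M_k=\dot x_i^k$ for an index $i$ attaining the maximum. For such an index the right-hand side of (8) is nonpositive. This proves the first claim.

Let $V=\sum_kM_k$. The agents stay in the nested simplices $\{x: x^k\le M_k(t)\text{ for all }k\}$. Two points $x,y$ of such a simplex satisfy
$$|x-y|\le2s(x-y)\le2\sum_k(M_k-y^k)=2V .$$
It therefore suffices to show that $V$ decays exponentially.

Fix $t_0$ and divide $[t_0,t_1]$ into $n^2$ windows of length $T+2\tau_D$. In each window, the edges that are present for at least time $\tau_D$ form a quasi-strongly connected graph. Some node $r$ is a center for at least $n$ of the windows.

Fix $k$ and put $z_i=M_k(t_0)-x_i^k\ge0$. By (8),
$$\dot z_i\ge\sum_{j\in\mathcal N_i(t)}(\alpha z_j-\beta z_i).$$
Hence $w_i=e^{n\beta(t-t_0)}z_i$ satisfies $\dot w_i\ge\alpha\sum_{j\in\mathcal N_i(t)}w_j$, and in particular it is nondecreasing.

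Let $b=\min(1,\alpha\tau_D)$. Suppose that, at the start of a window with center $r$, the $w_j$ are at least $h$ on a proper subset of nodes containing $r$. Some edge into this subset is present for time $\tau_D$. At the end of the window, the $w_j$ are therefore at least $bh$ on a strictly larger subset. Starting with $\{r\}$, we obtain $w_i(t_1)\ge b^{n-1}w_r(t_0)$ for every $i$. With $\gamma=b^{n-1}e^{-n\beta(t_1-t_0)}$, this gives
$$M_k(t_0)-M_k(t_1)\ge\gamma\,\big(M_k(t_0)-x_r^k(t_0)\big).$$
The node $r$ does not depend on $k$, and $\sum_kx_r^k=0$. Summing over $k$ yields $V(t_1)\le(1-\gamma)V(t_0)$. ∎

By (7), Lemma 3 applies to every system of the form
$$\dot x_i=\sum_{j\in\mathcal N_i(t)}a_{ij}\varphi(x_j-x_i)+\delta_i,\qquad |\delta_i|\le\eta'\sum_{j\in\mathcal N_i(t)}a_{ij}\,s(x_j-x_i), \tag{9}$$
where $\eta'<1/d$. The weights may vary in time between two positive constants.

*Proof of Theorem 1:* On $\mathbb R^d$, the relations (3) and (6) give (9) with $\eta'=\eta$.

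On a general group, suppose all $|x_i|\le\rho$. By (1), (3), (6) and the Lipschitz continuity of $\varphi$, the system has the form (9) with $\eta'=\eta+C\rho$. The constant $C$ is independent of $n$ and of the weights. Choose $\rho$ so that $\eta'<1/d$. Then choose $r>0$ so that the simplex $\{x:x^k\le r\text{ for all }k\}$ lies in the open ball of radius $\rho$. Let $\mathcal B$ be the image of its interior under the exponential map.

By Lemma 3, a solution starting in $\mathcal B^n$ stays there. Its velocities are bounded, so it is forward complete. The second part of the lemma gives the convergence. ∎

*Proof of Proposition 2:* Theorem 1 applies to the rotations. For any given $\rho>0$, they satisfy $|x_i|\le\rho$ for all time if $q$ is small enough. We have $\dot T_i=R_iv_i$ and
$$R_i\,\varphi(R_i^Te)=\varphi(e)+O(\rho\,s(e)). \tag{10}$$
The translations therefore satisfy (9) with $\eta'=\eta+C\rho$, which is less than $1/3$ for small $\rho$. ∎

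## 6 Results for arbitrary relative laws

**Theorem 4.** *For every $d$ and every $\eta>1/d$ there is an integer $n_0=n_0(d,\eta)$ with the following property. On any matrix Lie group of dimension $d$, no relative law for $n\ge n_0$ agents tolerates $\eta$.*

Call a relative law *reciprocal* if, for all $i\ne j$, the angle between $F_{ij}(G)$ and $-F_{ji}(G^{-1})$ tends to zero as $G\to I$ through points where both are nonzero. The relative kinematic laws of [1] are reciprocal. So is every law with $F_{ij}=a_{ij}F$, where $F(I)=0$ and $F$ has an invertible derivative at $I$.

**Theorem 5.** *For every $d\ge2$ and every $\eta>0$ there is an integer $n_1=n_1(d,\eta)$ such that no reciprocal relative law for $n\ge n_1$ agents tolerates $\eta$.*

**Remark 1.** Some lower bound on $n$ is necessary: for two agents in $\mathbb R^d$, the usual linear law tolerates every $\eta<1$. Applied to $SO(3)$, Theorem 4 shows that the constant $1/3$ in Proposition 2 is optimal among laws whose angular velocity depends only on relative rotations.

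**Remark 2.** The threshold can be stated for pure pointing errors, where $|\xi_i|=|u_i|$ and the angle between $\xi_i$ and $u_i$ is at most $\vartheta<\pi/2$. For $d\ge2$ the critical angle is $\arcsin(1/d)$. This is $30^\circ$ in the plane and about $19.47^\circ$ on $\mathbb R^3$ and $SO(3)$.

Indeed, projecting $u_i$ on the direction of $\xi_i$ gives $\xi_i=c_i(u_i+\delta_i)$, with $|\delta_i|\le\sin\vartheta\,|u_i|$ and $1\le c_i\le1/\cos\vartheta$. The factor $c_i$ can be absorbed in the weights of (9). Conversely, only one agent moves at a time in the periodic motion constructed below. A change of time turns its errors into pointing errors of at most $\arcsin\eta$.

The proof has three parts. First, two agents that follow each other can be given a common drift that their relative measurements barely register. Second, a convexity argument shows that if $\eta>1/d$, this drift lets a finite configuration regenerate itself after a translation. Third, teams of agents repeat the regeneration forever.

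### 6.1 Hidden drift

Suppose that a relative law tolerates some $\eta\in(0,1)$, with neighborhood $\mathcal B$. Consider the constant graph in which all other agents follow agent $j$. It shows the following.

**(F)** An agent starting in $\mathcal B$ has an error-free motion that converges to any resting agent in $\mathcal B$ that it follows. Moreover, $F_{ij}(G)\neq0$ for $G\in\mathcal B\setminus\{I\}$.

For the second statement, note that otherwise agent $i$ could stay at $I$ while agent $j$ stays at $G$.

A *maneuver* of a set of agents consists of finitely many steps, each on a compact time interval. In each step, one agent follows another agent of the set along a $C^1$ path with
$$|\xi_i-u_i|<\eta|u_i|,$$
and all other agents have no neighbors and rest. Every agent of the set moves in at least one step. Left translates of maneuvers are maneuvers. We also have the following property.

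**(O)** If a maneuver leads from a configuration $X$ to a configuration $Y$, then every configuration sufficiently close to $X$ is led exactly to $Y$ by a maneuver.

To see this, multiply each path on the right by $\exp\widehat\psi_i(t)$. Here $\psi_i$ starts at the small value required by the new initial pose, decreases linearly to zero during one step in which $i$ moves, and is otherwise constant. The strict inequalities persist by continuity and compactness.

For a scale $\ell>0$ write $[z]=\exp(\ell\widehat z)$. On bounded sets,
$$[z][z']=[z+z'+O(\ell)]. \tag{11}$$
Let $E=\{e\in\mathbb R^d:|e|=4\}$. Let $\mathcal D$ be the set of all functions from $E$ to the closed unit ball. No continuity is required of these functions.

**Lemma 6.** *Suppose a relative law tolerates $\eta\in(0,1)$, and let $0<\eta'<\eta$. For every sufficiently small $\ell$ and every pair of agents there is $\Delta\in\mathcal D$ with the following property. Whenever $e\in E$ and $|z-\Delta(e)|\le\eta'$, the pair has a maneuver that starts at $I$ and $[e]$, in some order, and brings the agent at $I$ to $[z]$. During the maneuver the two poses remain distinct and lie in $\{[y]:|y|\le7\}$. If the law is reciprocal, $\Delta$ can be chosen odd.*

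*Proof:* Let the agents be $i$ and $j$. For small $\ell$, (F) shows that $F_{ij}$ and $F_{ji}$ are nonzero on the compact set $\mathcal K=\{[y]:1\le|y|\le7\}$. They are also uniformly continuous there.

We first define a reference motion, with $i$ starting at $I$ and $j$ at $[e]$. The agents alternate, taking $N$ steps each. In a step, the moving agent keeps the body velocity $u$ commanded at the start of that step, for time $\ell/(N|u|)$. Each agent thus travels a path of length $\ell$. The relative poses are $[y]$ with $2-O(\ell)\le|y|\le6+O(\ell)$, so all steps are well defined.

Agent $i$ ends at some $[\Delta_0]$ with $|\Delta_0|\le1+O(\ell)$. Let $\Delta(e)$ be the point of the unit ball nearest to $\Delta_0$.

Given $z$, write $[z]=[b][\Delta_0]$. By (11), $|b|\le\eta'+O(\ell)$. Replace the reference path $G(t)$ of each of the two agents by
$$[\lambda(t)b]\,G(t),$$
where $\lambda(t)\in[0,1]$ is the fraction of its own path length that the agent has covered. The initial poses are unchanged, resting agents still rest, and $i$ ends at $[z]$.

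During a step $\dot\lambda=|u|/\ell$, so the new body velocity is
$$u+|u|\,\mathrm{Ad}_{G(t)^{-1}}b .$$
It differs from $u$ by at most $(\eta'+O(\ell))|u|$. Fix $\ell$ so small that this factor is at most $(\eta+\eta')/2$.

The fractions $\lambda$ of the two agents differ by at most $1/N$. Hence the new relative pose differs by $O(\ell/N)$ from the reference relative pose at which $u$ was evaluated. By the properties of $F_{ij}$ and $F_{ji}$ on $\mathcal K$, the actual command differs from $u$ by an arbitrarily small fraction of $|u|$ when $N$ is large. This holds uniformly in $e$ and $z$. For such $N$, the new motion is a maneuver with the stated properties.

Suppose now that the law is reciprocal. Each step of $i$ and the next step of $j$ have equal lengths. Their directions are opposite up to an error $o(1)$ as $\ell\to0$, provided $N$ is large for each $\ell$. So $j$ ends its reference motion at $[e][-\Delta_0+o(1)]$. After left translation by $[-e]$, this is a reference motion from $I$ and $[-e]$ with the roles exchanged, and the same modification applies to it. We may therefore define $\Delta$ on one point of each antipodal pair in $E$ and put $\Delta(-e)=-\Delta(e)$. ∎

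### 6.2 Regenerating configurations

From here on, the law enters only through (F), (O) and the functions $\Delta$. This is why $n_0$ does not depend on the law.

A *plan* is a triple $(\mathcal P,w,L)$, where $\mathcal P\subset\mathbb R^d\times E$ is finite and nonempty, $w\in\mathbb R^d$, and $L\ge2$ is an integer. Its *sites* are the points $p$ and $p+e$ with $(p,e)\in\mathcal P$. The plan is *$\theta$-feasible for $\Delta$* if for every site $y$ there are $(p',e')\in\mathcal P$ and an integer $1\le k<L$ such that
$$|y+kw-p'-\Delta(e')|<\theta . \tag{12}$$

**Lemma 7.** *Let $1/d<\theta<1$. There is a finite list of plans, depending only on $d$ and $\theta$, that contains a $\theta$-feasible plan for every $\Delta\in\mathcal D$. If $d\ge2$ and only odd $\Delta$ are considered, the same holds for every $\theta\in(0,1)$.*

*Proof:* By Tychonoff's theorem, $\mathcal D$ is compact in the topology of pointwise convergence. The odd functions form a closed subset. Feasibility of a given plan is an open condition, since it involves strict inequalities for finitely many values of $\Delta$. It therefore suffices to find one feasible plan for each fixed $\Delta$.

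Call a unit vector $\mu$ *blocked* if
$$\mu^T\Delta(e)+\theta\le(\mu^Te)_+\quad\text{for all }e\in E .$$
The set $Z$ of blocked vectors is compact. We claim that its convex hull does not contain $0$.

Suppose it does. By Carathéodory's theorem,
$$\sum_{l=0}^d\lambda_l\mu_l=0,\qquad \mu_l\in Z,\quad\lambda_l\ge0,\quad\sum_{l=0}^d\lambda_l=1 .$$
We may assume $\lambda_0\le1/(d+1)$. Choose $e\in E$ orthogonal to $\mu_1,\dots,\mu_{d-1}$, with its sign such that $\mu_d^Te\le0$. Then $\mu_l^T\Delta(e)\le-\theta$ for $l=1,\dots,d$. Consequently,
$$\frac1{d+1}\ \ge\ \lambda_0\,\mu_0^T\Delta(e)=-\sum_{l=1}^d\lambda_l\,\mu_l^T\Delta(e)\ \ge\ \theta(1-\lambda_0)\ \ge\ \frac{\theta d}{d+1}.$$
This contradicts $\theta>1/d$.

If $\Delta$ is odd and $d\ge2$, then $Z$ is empty for every $\theta>0$. Indeed, for any $\mu$ we can choose $e\perp\mu$, with its sign such that $\mu^T\Delta(e)\ge0$.

In both cases, separation gives a unit vector $v$ such that no vector in the hemisphere $\{\mu:|\mu|=1,\ \mu^Tv\ge0\}$ is blocked. For each $\mu$ in this hemisphere there are thus $e\in E$ and $z$ with
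$$|z-\Delta(e)|<\theta,\qquad \mu^Tz\ge\gamma,\qquad\mu^T(z-e)\ge\gamma, \tag{13}$$
for some $\gamma>0$. By compactness of the hemisphere, one $\gamma$ serves for all $\mu$.

Put $w=\gamma v/2$, and choose $r\ge\gamma$ with $(r-\gamma/2)^2+36\le r^2$. Consider the nonempty compact set
$$\mathcal C=\{q:|q-w|\le r\le|q|\}.$$
If $q\in\mathcal C$, then $q^Tw\ge0$ and $|q|\le r+\gamma/2$. Apply (13) with $\mu=q/|q|$. Both $y=z$ and $y=z-e$ have norm at most $6$ and satisfy
$$|q-y|^2\le|q|^2-2\gamma|q|+36\le(r-\gamma/2)^2+36\le r^2 .$$
So, with $p=q-z$, both $p$ and $p+e$ have norm at most $r$, and $q$ lies in the open ball of radius $\theta$ around $p+\Delta(e)$.

Finitely many of these balls cover $\mathcal C$. Let $\mathcal P$ consist of the corresponding pairs $(p,e)$. Every site $y$ has $|y|\le r$. For the first $k\ge1$ with $|y+kw|>r$, the point $y+kw$ lies in $\mathcal C$, which gives (12). Finally take $L$ larger than all these $k$. ∎

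### 6.3 A periodic motion without consensus

*Proof of Theorems 4 and 5:* If $\eta\ge1$, all agents may stand still, and there is nothing to prove. Let $\eta<1$. Choose $0<\theta<\eta'<\eta$, with $\theta>1/d$ in the case of Theorem 4.

Take the list from Lemma 7. Suppose it has $K$ plans, each with $|\mathcal P|\le P$. Increasing $L$ preserves feasibility, so we may assume that all plans have the same $L$. We show that no law of the type considered tolerates $\eta$ if $n\ge4PLK$.

Suppose that one does. Fix a sufficiently small $\ell$ and select $2PLK$ disjoint pairs of agents. Lemma 6 assigns a function $\Delta$ to each pair. Some plan $(\mathcal P,w,L)$ in the list is feasible for at least $2PL$ of the pairs. Put
$$Q=[w],\qquad \mathcal S=\{[p],\ [p][e]:(p,e)\in\mathcal P\}.$$

Let $H\in\mathcal S$, and let $y$ be a corresponding site. Consider a pair of agents for which the plan is feasible, and take $p',e',k$ from (12). By (11),
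$$[p']^{-1}Q^kH=[z],\qquad |z-\Delta(e')|<\theta+O(\ell)<\eta' .$$
By Lemma 6 and left translation, this pair has a maneuver that starts at the two points $[p']$ and $[p'][e']$ of $\mathcal S$ and ends with one agent at $Q^kH$.

We need the integer $k$ to depend only on $H$, and not on the pair. This can be arranged in advance. Replace each plan in the list by finitely many copies, one for each assignment of an integer $1\le k<L$ to each site. Call a copy feasible if (12) holds with the assigned integers, and let $K$ count the copies. The enlarged list still depends only on $d$ and $\theta$, and the argument above now gives an integer $k(H)$ common to all the selected pairs.

Form $L$ teams, indexed modulo $L$. Each team has one such pair for every $H\in\mathcal S$, which is possible because $|\mathcal S|\le2P$. The pairs of a team perform their maneuvers one after another.

All remaining agents join team $0$. Each of them starts at a point of $\mathcal S$. After the pairs have finished, it briefly follows a teammate that is at a different pose. Such a teammate exists because the two agents of a pair end at distinct poses, and the command is nonzero by (F).

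Team $m$ now has a maneuver from a configuration $X_m$ to a configuration $Y_m$ with two properties:

* every entry of $X_m$ belongs to $\mathcal S$;
* for every $H\in\mathcal S$, the pose $Q^{k(H)}H$ is an entry of $Y_m$.

The points of $\mathcal S$ and the entries of $Q^{-k}Y_m$, $0\le k\le L$, have the form $[y]$ with $y$ bounded independently of $\ell$. They therefore lie in $\mathcal B$ when $\ell$ is small.

We construct a solution in rounds $m=0,1,2,\dots$, maintaining the following condition:

> At the start of round $m$, team $m-k$ is at $Q^{m-k}Y_{m-k}$, for $k=1,\dots,L$.

For $m=0$ this defines the initial state, which lies in $\mathcal B^n$. In round $m$ only team $m$ moves, one agent at a time. At the start of the round, all agents are in $Q^m\mathcal B$. Each pose $Q^mH$ with $H\in\mathcal S$ is occupied by an agent of team $m-k(H)$, and that team rests because $1\le k(H)<L$. The round has three phases.

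1. Each member of team $m$ follows each other agent without error, for a time so short that it stays in $Q^m\mathcal B$.
2. Each member follows the resting agent located at its entry of $Q^mX_m$. By (F), the team comes arbitrarily close to $Q^mX_m$ in finite time.
3. Once it is close enough, the team uses (O) to move exactly to $Q^mY_m$.

The condition then holds for $m+1$. We can take round $m+L$ to be the left translate of round $m$ by $Q^L$.

The resulting signal is periodic, with finitely many switches per period. Its union graph over a period is complete by phase 1, so it is admissible. The motion is an $\eta$-solution whose relative poses are periodic. They are not all equal to $I$, since the two agents of a pair end their maneuver at distinct poses. This contradicts Definition 3. ∎

## 7 Control on the dynamic level for rigid bodies in space

We now consider (2), with $d=3$ in the definition of $\varphi$. Each agent commands an angular acceleration $u_i^\tau$ and a linear acceleration $u_i^f$. We assume
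$$|J_i^{-1}\boldsymbol\tau_i-u_i^\tau|\le\eta|u_i^\tau|,\qquad|\boldsymbol f_i/m_i-u_i^f|\le\eta|u_i^f| . \tag{14}$$
For example, an agent may apply $\boldsymbol\tau_i=\bar J_iu_i^\tau$ and $\boldsymbol f_i=\bar m_iu_i^f$, where the nominal values satisfy $\|J_i^{-1}\bar J_i-I\|\le\eta$ and $|\bar m_i/m_i-1|\le\eta$.

The first law uses only relative poses and the agent's own body velocities. With a gain $c>0$, it is
$$\begin{aligned}
u_i^\tau&=c\,\varphi(-\omega_i)+\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(x_{ij}-\omega_i),\\
u_i^f&=c\,\varphi(-v_i)+\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(T_{ij}-v_i).
\end{aligned} \tag{15}$$

The second law uses absolute poses. Let $p_i$ be the Modified Rodrigues Parameters of $R_i$, initialized with $|p_i(0)|\le1$ and continued continuously, also outside the unit ball. This amounts to tracking a unit quaternion continuously. It holds that [12]
$$\dot p_i=B(p_i)\omega_i,\qquad B(p)=\tfrac14\big((1-|p|^2)I+2\widehat p+2pp^T\big),$$
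and $B(p)$ is $(1+|p|^2)/4$ times an orthogonal matrix. The law is
$$\begin{aligned}
u_i^\tau&=B(p_i)^{-1}\Big(c(1+|\dot p_i|)\varphi(-\dot p_i)+\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(p_j-p_i-\dot p_i)\Big),\\
u_i^f&=R_i^T\Big(c\,\varphi(-\dot T_i)+\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(T_j-T_i-\dot T_i)\Big).
\end{aligned} \tag{16}$$

**Theorem 8.** *Suppose (14) holds with $0\le\eta<1/3$, every $J_i$ has condition number at most $\kappa$, the signal is admissible, and*
$$c>\frac{10+8\kappa}{1/3-\eta}.$$
*In each of the following cases, the poses converge exponentially to a common constant pose and the velocities converge exponentially to zero.*

1. *The law (15) is used, and $|x_i(0)|,|\omega_i(0)|\le q$ for all $i$. Here $q>0$ depends only on $\eta$, $\kappa$, $c$ and $\max_i\sum_ja_{ij}$. The initial translations and linear velocities are arbitrary.*
2. *The law (16) is used, and the initial state is arbitrary.*

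**Remark 3.** Neither $c$ nor $q$ depends on $\tau_D$ or $T$. The law (16) distinguishes the two quaternions of a rotation, so it may exhibit unwinding. We do not claim that $1/3$ is optimal on the dynamic level.

The backstepping variables in [1] depend on the neighbor sets and jump when the graph switches. We use instead the familiar device of treating $x_i+\dot x_i$ as an additional agent; see, e.g., [14].

**Lemma 9.** *Let $\eta'<1/3$. Suppose $x_i\in\mathbb R^3$ and*
$$\ddot x_i=c_i\,\varphi(-\dot x_i)+\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(x_j-x_i-\dot x_i)+\delta_i,$$
*where $c_i$ is a positive continuous function of $\dot x_i$ and*
$$|\delta_i|+|\dot x_i|\le\eta'\,\Sigma_i,\qquad \Sigma_i=c_i\,s(\dot x_i)+\sum_{j\in\mathcal N_i(t)}a_{ij}\,s(x_j-x_i-\dot x_i).$$
*Then the points $x_i$ and $x_i+\dot x_i$ remain in every simplex $\{x:x^k\le M_k\text{ for all }k\}$ that contains them all initially. If the solution is defined on $[0,\infty)$ and the signal is admissible, they converge exponentially to a common point.*

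*Proof:* With $y_i=x_i+\dot x_i$ we have
$$\dot x_i=y_i-x_i,\qquad \dot y_i=c_i\,\varphi(x_i-y_i)+\sum_{j\in\mathcal N_i(t)}a_{ij}\,\varphi(x_j-y_i)+(\delta_i+\dot x_i).$$
Consider the graph on these $2n$ points that has the permanent edges $(x_i,y_i)$ and $(y_i,x_i)$, and the edge $(y_i,x_j)$ whenever $j\in\mathcal N_i(t)$. Its signal is admissible if the original one is.

By (7), the points satisfy (8) for this graph on every compact time interval. Lemma 3 gives the invariance. The $\dot x_i$ are then bounded, so the $c_i$ lie between two positive constants. Hence (8) holds with fixed $\alpha$ and $\beta$, and Lemma 3 gives the convergence. ∎

*Proof of Theorem 8:* We verify the hypotheses of Lemma 9 for the rotations and the translations. In each case, the invariance in that lemma bounds the state and gives forward completeness. We use that $\ddot T_i=R_i\boldsymbol f_i/m_i$ and $|J_i^{-1}\widehat\omega_iJ_i\omega_i|\le\kappa|\omega_i|^2$.

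*Case 1.* Suppose $|x_i|,|\dot x_i|\le\rho$ for all $i$. The matrix relating $\dot x_i$ to $\omega_i$ is a smooth function of $x_i$ and equals $I$ at the origin. Differentiating gives
$$\ddot x_i=(I+O(\rho))J_i^{-1}\boldsymbol\tau_i+O\big((1+\kappa)\rho|\dot x_i|\big).$$
By (1), we also have $\omega_i=\dot x_i+O(\rho|\dot x_i|)$ and
$$x_{ij}-\omega_i=(x_j-x_i-\dot x_i)+O\big(\rho|x_j-x_i-\dot x_i|+\rho|\dot x_i|\big).$$
The rotations therefore satisfy the equation in Lemma 9 with $c_i=c$ and $|\delta_i|\le(\eta+C\rho)\Sigma_i$. The constant $C$ depends only on $\kappa$, $c$ and $\max_i\sum_ja_{ij}$. By (6), $|\dot x_i|\le(2/c)\Sigma_i$.

Choose $\rho$ so that $\eta+C\rho+2/c<1/3$. Choose $q$ so small that all $x_i(0)$ and $x_i(0)+\dot x_i(0)$ lie in a simplex with normals $\nu_k$ inside the open ball of radius $\rho/2$. By Lemma 9, the bounds $|x_i|,|\dot x_i|<\rho$ persist, and the rotations converge.

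For the translations, note that $v_i=R_i^T\dot T_i$ and $T_{ij}-v_i=R_i^T(T_j-T_i-\dot T_i)$. By (10), the same estimates hold, after enlarging $C$ if necessary, with no restriction on $T_i$ or $\dot T_i$.

*Case 2.* The translations satisfy Lemma 9 with $\eta'=\eta+2/c$. For the rotations, write $B=B(p_i)$. Then
$$\ddot p_i=BJ_i^{-1}\boldsymbol\tau_i+\dot B\omega_i-BJ_i^{-1}\widehat\omega_iJ_i\omega_i .$$
Take $c_i=c(1+|\dot p_i|)$. Since $B$ is a multiple of an orthogonal matrix, (14) and (6) give
$$|BJ_i^{-1}\boldsymbol\tau_i-Bu_i^\tau|\le\eta|Bu_i^\tau|\le\eta\Sigma_i .$$
We have $\|\dot B\|\le\frac12(1+3|p_i|)|\dot p_i|$ and $|\omega_i|=4|\dot p_i|/(1+|p_i|^2)$. Hence
$$|\dot B\omega_i|\le5|\dot p_i|^2,\qquad|BJ_i^{-1}\widehat\omega_iJ_i\omega_i|\le4\kappa|\dot p_i|^2 .$$
Using (6) once more,
$$|\delta_i|+|\dot p_i|\le\eta\Sigma_i+(5+4\kappa)(1+|\dot p_i|)|\dot p_i|\le\Big(\eta+\frac{10+8\kappa}{c}\Big)\Sigma_i .$$
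The factor on the right is less than $1/3$, so Lemma 9 applies for every initial state. In particular the $p_i$ stay bounded, and the representation never becomes singular. ∎

## Conclusions

For continuous memoryless relative laws on a $d$-dimensional matrix Lie group, the supremum of the relative velocity errors that can be tolerated in networks of every size, under all uniformly quasi-strongly connected switching, is $1/d$. A single piecewise linear law tolerates every smaller error. For $d\ge2$, reciprocal laws have no positive margin that is uniform in the network size. The same coupling function gives torque and force laws on $SE(3)$ for switching topologies with uncertain inertia and mass.

We have not decided the case $\eta=1/d$ for $d\ge2$, and the compactness argument gives no explicit value of $n_0$. The impossibility results use time-varying errors, and they do not cover controllers with memory, communication or absolute measurements.
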